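# Sharp Limits of Individual Worst-Case Robustness in Demand-Side Management

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust demand-side management game of Zazo, Zazo and Valcarcel Macua, all users plan against one common vector of load errors. We determine how far the guarantees stated for that game extend when each user plans against the error vector that is worst for its own bill. We keep the quadratic cost, the Euclidean error ball and the arbitrary convex feasible regions, and set the deviation penalty to zero. The answer is a threshold on the ratio of the largest aggregate error to the aggregate load. With $N$ users, the threshold is $27/(2\sqrt N)+O(1/N)$ if users may sell energy. If they only consume, it is infinite for $N\le10^5$, yet asymptotic to $(432/N)^{1/11}$. Up to the threshold every game is monotone and, for fixed $N$ and fixed normalized accuracy, an approximate equilibrium can be found with communication linear in the number of time slots. For fixed $N$ and any error level above the threshold, the solution set can be nonconvex. Moreover, as the number of slots grows, inverse-polynomial accuracy is PPAD-hard and some constant accuracy requires exponential communication.

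## I. Introduction

Demand-side management lets the users of a smart grid schedule consumption, generation and storage one day ahead, in response to prices that depend on the total load. Since real loads differ from scheduled ones, it is natural to optimize against the worst error in a prescribed set.

Zazo, Zazo and Valcarcel Macua [1] proposed a min-max game of this kind, in which the errors of all users lie in one Euclidean ball. Their Theorem 3 states that the game is monotone, has a nonempty, compact and convex solution set, and can be solved by distributed algorithms. In their formulation each user maximizes only over its own error, with the errors of the others held fixed. The outcome is a single error vector, from which a robust price is computed.

That vector can be far from the worst case of any individual user. We will see that it can understate a user's largest possible bill by a factor of order $\sqrt N$. The natural improvement is to let every user maximize over the whole ball, so that the quantity it minimizes is a true upper bound on its bill.

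We show exactly how far this improvement can go, with no deviation penalty and arbitrary convex regions. Let $\theta$ be the largest aggregate error divided by the aggregate load. The three guarantees above survive up to a critical value of $\theta$, whose asymptotic size is

$$
\frac{27}{2\sqrt N}\quad\text{if users may sell},\qquad\qquad \Big(\frac{432}{N}\Big)^{1/11}\quad\text{if they may not}.
$$

Beyond the critical value, monotonicity and convexity can fail, and every distributed algorithm needs worst-case communication exponential in the number of slots. Both critical values tend to zero. Hence any fixed positive error level admits hard instances once the population is large enough, even if nobody sells.

### A. Related Work

The model of [1] builds on the scheduling games of [2], [3]. Equilibria in which every player has a separate adversary were introduced in [4], [5], and sufficient conditions for their uniqueness appear in [6], [7]. The authors of [8] observe that heterogeneous ambiguity can spoil monotonicity in Cournot games. Reference [9] studies charging games in which price-taking users guard against deviations of the aggregate. It proves existence of equilibria and leaves convergence of its algorithm open.

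The closest results concern games without uncertainty. Harks [10] characterizes the resource costs for which all atomic splittable congestion games are monotone. Hajiaghayi and Mahdavi [11] show that this criterion also separates tractable from PPAD-hard network Cournot games with polynomial demands. In both works a player pays or receives its own load times a common function of the total load. A worst-case bill does not have this form, so their criterion does not apply.

Our reduction shares with [11] the idea of linearizing around a nonmonotone profile, and paired copies of a nonmonotone direction are used in [10]. Whereas [11] uses a growing number of firms arranged in relay chains, we average over permutations of a fixed set of users. This gives hardness immediately above the threshold for every $N$, together with an unconditional communication bound. PPAD-hardness for general concave games is known [12]. We take our hard source problems from [13], [14] and an imitation argument from [15].

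Section II describes the model. Section III computes the thresholds and gives the algorithm and the lower bounds. Section IV evaluates the bounds numerically. The longer proofs are in the appendices.

## II. Smart Grid Model

### A. Demand-Side Model

There are $N\ge2$ users and a finite set $H$ of time slots. User $n$ chooses a load profile $l_n=(l_n(h))_{h\in H}$ in a nonempty, compact and convex region $\Omega_n$. A negative load is a sale. As in [1], the aggregate load $L(h)=\sum_n l_n(h)$ is always positive, and the errors in slot $h$ belong to

$$
\Delta_h=\{\delta\in\mathbb R^N:\ \|\delta\|^2\le\alpha(h)\}.
$$

### B. Individual Worst-Case Cost Model

Production costs are quadratic, with coefficients $K_h>0$, and are shared in proportion to load. We use the cost function of [1] with its deviation penalty set to zero, as in the real-time comparison of that paper. The worst-case bill of user $n$ is

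$$
R_n(l)=\sum_{h\in H}K_h\max_{\delta\in\Delta_h}\big(L(h)+\mathbf 1^T\delta\big)\big(l_n(h)+\delta_n\big).\tag{1}
$$

It is convex in $l_n$, being a sum of maxima of convex functions. The largest aggregate error in slot $h$ is $\sqrt{N\alpha(h)}$, so we define the *relative error*

$$
\theta(h)=\sqrt{N\alpha(h)}\,/\,L(h).
$$

To compare (1) with [1], take one slot with $K_h=1$ and equal loads. The error vector computed in [1] is then uniform and gives the bill $(1+\theta)^2L^2/N$. Placing the whole error on user $n$ gives more than $(1+\theta\sqrt N)L^2/N$.

### C. Day-ahead Optimization Process

We study the game in which user $n$ minimizes $R_n$ over $\Omega_n$. Let $\mathcal C(N,\bar\theta)$ be the class of such games with $\theta(h)\le\bar\theta$ in every slot and at every feasible profile. Let $\mathcal C^+(N,\bar\theta)$ be the subclass in which all feasible loads are nonnegative.

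A feasible profile is an $\varepsilon$-Nash equilibrium ($\varepsilon$-NE) if no user can lower its bill by more than $\varepsilon$. A game is *monotone* if $(\nabla_{l_n}R_n)_n$ is a monotone map. To give $\varepsilon$ a scale, we call a game *normalized* if $\sum_hK_h\le1$, $\alpha(h)\le1$ and $|l_n(h)|\le1$ throughout.

In a distributed protocol, $K_h$ and $\alpha(h)$ are public, while $\Omega_n$ is known only to user $n$. Users exchange bits, possibly through a central unit, and each outputs its own load profile. Randomized protocols must succeed with probability at least $2/3$.

## III. Worst-Case Analysis of the Individual Bills

### A. Marginal Worst-Case Costs

We first consider one slot with $K_h=1$ and drop the index $h$. A *state* consists of loads $l\in\mathbb R^N$ with $L>0$ and a radius $\rho=\sqrt\alpha$. Put

$$
s=\sqrt N,\qquad c=1/s,\qquad \mu=1-c^2,\qquad \theta=s\rho/L,\qquad \xi_n=s\,l_n/L,
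$$

so that $\sum_n\xi_n=s$. Let $q(r)=\sqrt{1+2cr+r^2}$. We call the state *regular* if, for each $\xi=\xi_n$, there is an $r=r_n$ with

$$
\xi=r+\theta\,\frac{r^2-1}{q(r)},\qquad q(r)+\theta(r-1)>0.\tag{2}
$$

We will use the following functions of $r$, where a subscript $n$ means evaluation at $r_n$:

$$
m=r^3+3cr^2+3r+c,\quad G=q^3+\theta m,\quad w=\frac{\theta\mu(1-cr)}{G},\quad d=1+sw,\quad p=rw.\tag{3}
$$

Finally, let $F_n=\partial R_n/\partial l_n$, let $J$ be the Jacobian of $F$ with respect to $l$, and put $\hat\theta=\sqrt{(1-c)/2}$.

**Lemma 1.** *The marginal costs have the following properties.*

*a) The regular states form an open set. On this set each $r_n$ is unique and smooth, and*

$$
F_n=L+l_n+\rho\,\frac{2+(s+c)r_n}{q_n},\qquad J=\operatorname{diag}(d)+(\mathbf 1-p)\mathbf 1^T.\tag{4}
$$

*b) At a regular state, $d_n\ge2/3$ and $p_n\le1/3$.*

*c) All states with $\theta<\hat\theta$ are regular, and so are all states with $l\ge0$. The matrix $J$ is bounded on $\{\theta\le\bar\theta\}$ for each $\bar\theta<\hat\theta$, and on $\{l\ge0\}$.*

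*Proof.* See Appendix A. ∎

Writing $V=\mathbf 1^Tv$, the quadratic form that decides monotonicity is

$$
Q(v)=v^TJv=\|v\|^2+V^2+\sum_nw_nv_n(sv_n-r_nV).\tag{5}
$$

### B. Critical Error Levels

We call a regular state *indefinite* if $Q(v)<0$ for some $v$. Let $\theta_N$ be the infimum of $\theta$ over indefinite states. Let $\theta_N^+$ be the infimum over those with $l\ge0$, with $\theta_N^+=\infty$ if there are none. These are the *thresholds* of the classes $\mathcal C$ and $\mathcal C^+$, respectively.

**Theorem 1.** *The thresholds satisfy the following.*

*a) For every $N\ge2$,*

$$
\Big(\frac{2\sqrt N}{27}+4\Big)^{-1}\le\theta_N<\hat\theta<\frac1{\sqrt2}.
$$

*As $N\to\infty$, $\ \theta_N=\dfrac{27}{2\sqrt N}+O(1/N)$.*

*b) For $2\le N\le10^5$, $\ \theta_N^+=\infty$. As $N\to\infty$, $\ \theta_N^+=(1+o(1))\,(432/N)^{1/11}$.*

*Proof.* See Appendix B. ∎

The two thresholds come from different populations. In a), about half of the users buy and half sell, each an amount $\tfrac{\sqrt5}{2}L/\sqrt N$. In b), on the order of $N^{4/11}$ users share the load equally and the others are idle.

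### C. Distributed Algorithm up to the Threshold

Up to the threshold, the extragradient method [17] solves the game. Let $\Lambda$ bound $\|J\|$ on the states allowed by the class. Let $\Pi_n$ be the projection onto $\Omega_n$ in the inner product $\sum_hK_hx(h)y(h)$.

**Algorithm 1.** Start from any feasible profile and repeat:

- (S.1) The central unit collects the loads $l_n$ and broadcasts their sum.
- (S.2) Each user evaluates (4) in every slot and sets $\tilde l_n=\Pi_n\big(l_n-F_n(l)/(2\Lambda)\big)$.
- (S.3) The central unit collects the loads $\tilde l_n$ and broadcasts their sum.
- (S.4) Each user replaces $l_n$ by $\Pi_n\big(l_n-F_n(\tilde l)/(2\Lambda)\big)$.

**Theorem 2.** *Fix $N$. Consider a game in $\mathcal C(N,\bar\theta)$ with $\bar\theta\le\theta_N$, or in $\mathcal C^+(N,\bar\theta)$ with $\bar\theta\le\theta_N^+$.*

*a) The game is monotone, and its solution set is nonempty, compact and convex.*

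*b) If the game is normalized and $0<\varepsilon<1$, Algorithm 1 finds an $\varepsilon$-NE in $O(\varepsilon^{-2})$ rounds, using $O(|H|\varepsilon^{-4})$ bits. If the regions are rational polytopes and the other data are rational, it runs in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* By Lemma 1c and Theorem 1a, all allowed states are regular and $\Lambda$ is finite. None of them is indefinite, since otherwise a slight decrease of $\rho$ would give an indefinite state below the threshold. For fixed $\rho$ the allowed loads form a convex set, so $F$ is monotone and $\Lambda$-Lipschitz on it. Summing over slots gives the same properties in the weighted inner product. By convexity of the bills, the equilibria are the solutions of the associated variational inequality. Part a) follows from the standard theory of monotone variational inequalities on compact convex sets [19].

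For a monotone $\Lambda$-Lipschitz map on a compact convex set of diameter $D$, the $T$-th extragradient iterate with step $1/(2\Lambda)$ satisfies $\max_y\langle F(l),l-y\rangle=O(\Lambda D^2/\sqrt T)$ [18]. Here $D\le2\sqrt N$, and the left side bounds the gain from any unilateral deviation. Thus $T=O(\varepsilon^{-2})$ rounds suffice.

Now round the transmitted loads upward to $b$ bits, which keeps the states allowed. Each round is Lipschitz with an absolute constant, so the final error is $2^{O(T)-b}$. Hence $b=O(\varepsilon^{-2})$ suffices. The same precision suffices for evaluating $F$ and for the points to be projected, and projection onto a rational polytope is a convex quadratic program. ∎

### D. Lower Bounds beyond the Threshold

A single indefinite state is enough to simulate arbitrary linear variational inequalities, without adding users. In this subsection we fix $N$ and one of two classes: $\mathcal C(N,\bar\theta)$ with $\bar\theta>\theta_N$, or $\mathcal C^+(N,\bar\theta)$ with $\bar\theta>\theta_N^+$. Implied constants depend on this choice.

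**Lemma 2.** *Let $X=X'\times X''\subseteq[0,1]^k$ be a product of nonempty compact convex sets. Let $A\in[-1,1]^{k\times k}$ have at most $D\ge1$ nonzero entries in each row and column, and let $0<\zeta<1$. There are a normalized game in the class, with $k\le|H|=O(Dk)$, and an accuracy $\varepsilon=\Theta(\zeta^{14}D^{-15})$ such that:*

*a) Only $\Omega_1$ depends on $X'$, and only $\Omega_2$ depends on $X''$.*

*b) From any $\varepsilon$-NE, user 1 can read off $x'\in X'$ and user 2 can read off $x''\in X''$ such that $\hat x=(x',x'')$ satisfies*

$$
(A\hat x)^T(y-\hat x)\ge-\zeta k\qquad\text{for all }y\in X.\tag{6}
$$

*c) If $A$ and $\zeta$ are rational and $X$ is a rational polytope, the regions are rational polytopes, and the construction and decoding take polynomial time.*

*Proof.* See Appendix C. ∎

**Theorem 3.** *Fix $N$ and a class whose error level exceeds its threshold, and let the number of slots be unrestricted.*

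*a) The class contains a game with a nonconvex solution set. In particular, that game is not monotone.*

*b) Finding an $\varepsilon$-NE of a normalized game in the class is PPAD-hard, for rational polytopal regions and $\varepsilon$ inverse-polynomial in $|H|$.*

*c) There is a constant $\varepsilon_0>0$ such that every randomized protocol that finds an $\varepsilon_0$-NE in all normalized games of the class exchanges $2^{\Omega(|H|)}$ bits in the worst case.*

*Proof.* See Appendix C. ∎

Theorems 2 and 3 together cover every error level. For fixed $N$ and small fixed accuracy, the communication jumps from at most linear to exponential in $|H|$ exactly at the threshold.

## IV. Numerical Illustration

The values in this section come from the formulas above, without simulation.

With $N=2000$ equal users and $\theta=0.1$, the comparison in Section II-B shows that the individual worst-case bill is more than $4.5$ times the bill under the common error vector. At this error level, Theorem 1a guarantees that Algorithm 1 applies for all $N\le6561$, even with sellers.

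The simulations of [1] use up to $2000$ users, a mean daily consumption of $4.5$ kWh over $24$ slots, and $\alpha(h)$ equal to a tenth of the slot demand. With loads measured in kWh, a slot of average demand has $\theta=\sqrt{0.1\cdot24/4.5}\approx0.73$. This exceeds $\theta_N$ for every $N$. At that error level and population size, the guarantees therefore extend to individual worst cases for all consumer-only regions, but not for all regions that permit sales. We do not claim that the particular instances simulated in [1] are hard.

## V. Conclusion

With arbitrary convex regions and no deviation penalty, the guarantees stated in [1] extend to individual worst-case bills exactly up to a critical relative error. This error is asymptotic to $27/(2\sqrt N)$ with sellers and to $(432/N)^{1/11}$ without them. Above it, the obstruction applies to every algorithm.

The hard instances use long horizons and regions that couple many slots. We have not determined the complexity for specific storage and generation devices, the thresholds under a positive penalty, or the smallest $N$ for which $\theta_N^+$ is finite.

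## Appendix A

*Proof of Lemma 1.* If $\rho=0$, then $r_n=\xi_n$, $w_n=0$ and $F_n=L+l_n$, as claimed. For $\rho>0$, take $r$ satisfying (2) for user $n$ and put

$$
\delta^*=\rho\,(e_n+cr\mathbf 1)/q,
$$

where $e_n$ is the $n$-th unit vector. Then $\|\delta^*\|=\rho$.

We apply the usual optimality argument for a quadratic on a ball ([16], quoted as Theorem 2 in [1]). The function $f(\delta)=(L+\mathbf 1^T\delta)(l_n+\delta_n)$ has Hessian $e_n\mathbf 1^T+\mathbf 1e_n^T$, whose largest eigenvalue is $s+1$. From $L=s\rho/\theta$, $l_n=\rho\xi_n/\theta$ and (2) we get

$$
\nabla f(\delta^*)=\nu\delta^*,\qquad \nu=1+s(q/\theta+r)>s+1.
$$

Thus $f(\delta)-\nu\|\delta\|^2/2$ is strictly concave and is maximized at $\delta^*$. It follows that $\delta^*$ is the unique maximizer of $f$ on the ball. Distinct values of $r$ give distinct vectors $\delta^*$, so $r_n$ is unique. Danskin's theorem gives $F_n=L+l_n+\mathbf 1^T\delta^*+\delta_n^*$, which is the first formula in (4).

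The right side of the equation in (2) has derivative $G/q^3$ with respect to $r$, and

$$
G=q^2\big(q+\theta(r-1)\big)+\theta(1+c)(1+r)^2>0.\tag{7}
$$

The implicit function theorem now gives openness and smoothness. Along a variation $v$ of the loads, $r_n$ has derivative $\theta q^3(v_n-crV)/(\rho G)$. Since the derivative of $(2+(s+c)r)/q$ is $\mu(s-r)/q^3$, we obtain

$$
(Jv)_n=V+v_n+w_n(sv_n-r_nV).
$$

This proves a).

For b), note that $G\ge3\theta r$ when $r>0$. We have $w<0$ only if $r>s$, and then $-sw=\theta\mu(r-s)/G\le1/3$. We have $p>0$ only if $0<r<s$, and then $p\le\theta r/G\le1/3$.

For c), the identity $q^2=\frac{1+c}2(1+r)^2+\frac{1-c}2(1-r)^2$ gives $q\ge\hat\theta|1-r|$. If $\theta<\hat\theta$, the inequality in (2) therefore holds for every $r$. The equation in (2) has a root, because its right side tends to $\pm\infty$ as $r\to\pm\infty$. Moreover,

$$
G\ge(1-\theta/\hat\theta)\,q^3,\qquad q^2\ge(1-c)(1+r^2).\tag{8}
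$$

These inequalities bound $w$ and $p$ uniformly for $\theta\le\bar\theta<\hat\theta$.

Finally, let $l\ge0$ and $\theta>0$, so that $0\le\xi\le s$. On $r\ge0$ the right side of the equation in (2) starts at $-\theta$ and has slope $G/q^3\ge1$. Hence there is a positive root. It satisfies the inequality in (2), because

$$
(1+\xi)q=(1+r)\big(q+\theta(r-1)\big).
$$

The root is at most $1$ when $\xi\le1$, and lies in $[1,\xi]$ otherwise. In particular $r\le s$ and $w\ge0$.

Let the subscript $0$ refer to $\xi=0$. Then $r_0q_0=\theta(1-r_0^2)$, so $0<r_0<\min(1,\theta)$. Substitution gives $r_0G_0/\theta=1+3cr_0+3r_0^2+cr_0^3$. Consequently,

$$
\frac\theta{G_0}\le\frac{r_0}{1+3r_0^2}<\frac13,\qquad 0<p_0\le\frac{r_0^2}{1+3r_0^2}\le\min\Big\{\frac14,\ \frac{\theta^2}{1+3\theta^2}\Big\}.\tag{9}
$$

Since $G$ increases on $r\ge0$, we have $0\le w\le\theta/G_0<1/3$. Together with $0\le p\le1/3$, this bounds $J$. ∎

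## Appendix B

States with $\theta=0$ are not indefinite, so we assume $\theta>0$.

*Proof of Theorem 1a.*

**Lower bound.** With $z=cV$, equation (5) reads

$$
Q(v)=\sum_n\big[v_n^2+z^2+sw_n\,v_n(v_n-r_nz)\big].
$$

The form $v_n(v_n-rz)$ in the variables $(v_n,z)$ has eigenvalues $(1\pm1/a)/2$, where $a=(1+r^2)^{-1/2}$. A summand is therefore nonnegative if

$$
w\ge0\ \text{ and }\ sw(1/a-1)\le2,\qquad\text{or}\qquad w<0\ \text{ and }\ s|w|(1/a+1)\le2.
$$

Suppose that $Y=1/\theta-1/\hat\theta>0$, and put $B=\frac{1+c}{\sqrt{1-c}}\big(\frac4{27}+\frac c4\big)$. If $w\ge0$, then (8) and $|r|a\le1$ give

$$
Yw(1/a-1)\le\frac{1+c}{\sqrt{1-c}}\big[a^2(1-a)+ca(1-a)\big]\le B.
$$

If $w<0$, then $r>s$ and $q\ge1/a$, so

$$
Y|w|(1/a+1)\le2(cr-1)a^2\le2a(c-a)\le c^2/2\le B.
$$

Thus $Q\ge0$ whenever $1/\theta\ge sB/2+1/\hat\theta$. For $c\le1/\sqrt2$ we have $(1-c)^{-1/2}\le\min(1+2c,2)$. Hence

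$$
\frac{sB}2+\frac1{\hat\theta}=\frac{(1+c)(2s/27+1/8)+\sqrt2}{\sqrt{1-c}}\le\frac{2s/27+7/4}{\sqrt{1-c}}\le\frac{2s}{27}+\frac4{27}+\frac72<\frac{2s}{27}+4.
$$

**Upper bound for every $N$.** Take $\xi_1=-1$ and $\xi_n=(s+1)/(N-1)$ for $n\ge2$, and let $\theta\uparrow\hat\theta$. Then $r_1=-1$ and $q_1=2\hat\theta$. By (7), $G_1\downarrow0$, so $w_1\to+\infty$. The other users have bounded positive roots and $G_n\ge1$. Fix $v$ with $v_1=1$ and $V=-s-1$. Then (5) gives $Q(v)=-w_1+O(1)$, which is eventually negative. Hence $\theta_N<\hat\theta$.

**Upper bound for large $N$.** Let $\theta=\gamma c$ with $13\le\gamma\le14$. Form two groups of $\lfloor(N-1)/2\rfloor$ users, one for each sign in

$$
\xi_n=\pm\sqrt5/2,\qquad v_n=\pm1+\sqrt5\,c.
$$

The remaining one or two users carry the load $L$ and have $v_n=0$. For large $N$ we have $\theta<\hat\theta$, so the state is regular.

In the two groups, $r_n=\pm\sqrt5/2+O(c)$ and $sw_n=8\gamma/27+O(c)$. Also $cV=\sqrt5+O(c^2)$. Uniformly in $\gamma$,

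$$
\frac{Q(v)}N=1+5+\frac{8\gamma}{27}\Big(1-\frac52\Big)+O(c)=6-\frac{4\gamma}9+O(c).
$$

This is negative for some $\gamma=27/2+O(c)$. Together with the lower bound, it gives $\theta_N=27c/2+O(c^2)$. ∎

*Proof of Theorem 1b.*

**A sufficient condition.** Let $l\ge0$. By Appendix A, $d\ge1$ and $0\le p\le1/3$. For $0<\xi\le s$ define

$$
S(\xi)=\frac{s\,(p-p_0)^2}{\xi\,d}.
$$

Completing squares and using $\sum_n\xi_n=s$, we get

$$
Q(v)=(1-p_0)V^2+\sum_n\big[d_nv_n^2-(p_n-p_0)v_nV\big]\ge V^2\Big(1-p_0-\tfrac14\sup S\Big).\tag{10}
$$

By (9), the condition $\sup S\le3$ implies $Q\ge0$. We bound $S$ in three cases.

*Case 1: $\xi\le1$.* Here $r_0\le r\le1$. On this interval $r(q^3)'\le\frac32q^3$ and $rm'\le2m$, so $0\le rG'/G\le2$. Therefore

$$
|p'|=\frac{\theta\mu}G\,\Big|1-2cr-(1-cr)\frac{rG'}G\Big|\le\frac{\theta\mu}{G_0}.
$$

Since $r-r_0\le\xi$, we obtain $|p-p_0|\le\theta\mu\xi/G_0\le\xi/3$.

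It follows that $|p-p_0|\le\min(\xi,1)/3$ for all $\xi$, so $S\le s/9$. This settles all $s\le27$, and from now on we assume $s>27$.

In Case 1 we also have $d\ge sw\ge s\theta\mu(1-c)/G(1)$, where $G(1)=(2+2c)^{3/2}+4\theta(1+c)$. Using $G_0\ge1$ and (9),

$$
S\le\frac{(1+c)\,\theta\,G(1)}{G_0^2}\le\frac{\theta(4+5\theta)}{G_0^2}\le\min\{2,\ 4\theta+5\theta^2\}.
$$

*Case 2: $\xi\ge1$ and $p\ge p_0$.* Here $1\le r\le\xi$, $d\ge sw>0$ and $G\ge r$. Hence

$$
S\le\frac{p^2}{\xi w}=\frac{pr}\xi\le p\le\min\{1/3,\ \theta\}.
$$

*Case 3: $\xi\ge1$ and $p<p_0$.* Put $\sigma=\theta/(1+\theta)$ and $\chi=\min\{1-\sigma/8,\ \mu\}\ge7/8$. We have $G\le(1+\theta)(1+r)^3$, so

$$
d\ge1+\frac{\sigma\mu(s-r)}{(1+r)^3}.
$$

For $r\ge1$ we have $(r+2)^{-2}\le r/(1+r)^3\le1/8$. Together with $\xi\ge r$, this gives

$$
S\le\frac{s\,p_0^2}{\chi\,\big(r+\sigma s/(r+2)^2\big)}.\tag{11}
$$

To bound the denominator we use the arithmetic-geometric mean inequality in the form

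$$
r+t/(r+2)^2\ge3(t/4)^{1/3}-2\qquad(t>0).\tag{12}
$$

**Populations up to $10^5$.** By (9) and $(3\theta-1)^2\ge0$, we have $p_0\le4\sigma^2/3$. We may therefore replace $\sigma$ by $\sqrt{3p_0}/2$ and $\chi$ by $7/8$ in (11). The resulting bound increases with $s$ and with $p_0$. At $s=10^{5/2}$ and $p_0=1/4$, inequality (12) gives

$$
S\le\frac{s/14}{3(\sqrt3\,s/16)^{1/3}-2}<\frac{22.6}{7.7}<3.
$$

Thus $\sup S\le3$ for every $\theta$, and $\theta_N^+=\infty$.

**Asymptotic lower bound.** Fix $b>0$ and let $\theta\le\bar\theta=bN^{-1/11}$. In Cases 1 and 2, $S=o(1)$. In Case 3 we use $p_0\le\theta^2$, $\sigma\ge\theta/(1+\bar\theta)$ and $\chi\ge1-o(1)$. The resulting bound in (11) increases with $\theta$. Evaluating it at $\bar\theta$ and applying (12), we get

$$
\sup S\le(1+o(1))\frac{s\bar\theta^4}{3(s\bar\theta/4)^{1/3}}=4\Big(\frac{b^{11}}{432}\Big)^{1/3}+o(1).
$$

Since $p_0=o(1)$, inequality (10) gives $Q\ge0$ for large $N$ whenever $b^{11}<432$.

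**Asymptotic upper bound.** Let $\theta=bN^{-1/11}$ and $j=\lfloor s/(2s\theta)^{1/3}\rfloor$, which has order $N^{4/11}$. Give $j$ users the value $\xi=s/j$, and give the others zero load. From (2) and (3), the loaded users satisfy

$$
r\sim\xi\sim(2s\theta)^{1/3},\qquad d\to3/2,\qquad p=O(N^{-4/11}).
$$

The idle users satisfy $r_0\sim\theta$, $d_0\sim s\theta$ and $p_0\sim\theta^2$.

Put $T=2/\theta^2$. Let $v_n=-T/j$ for loaded users and $v_n=(T+1)/(N-j)$ for idle users. Then $V=1$ and

$$
Q(v)=1+\frac{dT^2}j+\frac{d_0(T+1)^2}{N-j}+pT-p_0(T+1).
$$

The third term is $O(N^{-5/22})$, the fourth is $O(N^{-2/11})$, and the last tends to $-2$. Since $j\theta^4\to(b^{11}/2)^{1/3}$, we conclude that

$$
Q(v)\to(432/b^{11})^{1/3}-1.
$$

The limit is negative whenever $b^{11}>432$. ∎

## Appendix C

By the definition of the thresholds, there is an indefinite state $(\ell,\rho)$ with $\theta<\bar\theta$, and with $\ell\ge0$ in the consumer case. Indefiniteness is an open condition and is invariant under scaling of the state. We may therefore take $\ell$ and $\rho$ rational, with $\rho\le1/2$, $|\ell_n|\le1/2$, and $\ell>0$ in the consumer case. All nearby load vectors are regular and allowed by the class.

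Let $J$ be the Jacobian at this state, and fix a rational $v$ with $Q(v)<0$. By Lemma 1b, the diagonal of $J$ is positive. Also, $J$ is not symmetric. Otherwise all $p_n$ would be equal, and (4) and Lemma 1b would make $J$ positive definite. Fix indices $a,b$ with $J_{ab}\ne J_{ba}$.

**Blocks of slots.** User $n$ will control a vector $x_n\in[-1,1]^k$. Take a weight $\kappa>0$ and a matrix $U\in\mathbb R^{N\times k}$ with rows $u_i^T$, bounded entries and at most two nonzero columns. The *block* $(U,\kappa)$ has one slot for each permutation $\pi$ of the users and each choice of sign, with

$$
l_n(h)=\ell_{\pi(n)}\pm\eta\,u_{\pi(n)}^Tx_n,\qquad\alpha(h)=\rho^2,\qquad K_h=\frac\kappa{2(N-1)!}.\tag{13}
$$

For $\eta$ below a fixed constant, all these states are regular and allowed by the class, and all loads lie in $[-1,1]$. Define

$$
E(U)=U^TJU,\qquad P(U)=\sum_iJ_{ii}u_iu_i^T,\qquad C(U)=\frac{NP(U)-E(U)}{N-1}.
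$$

The one-slot game is symmetric in the users. Hence a slot contributes to $\nabla_{x_n}R_n$ the vector

$$
\pm K_h\,\eta\,u_{\pi(n)}\Big[F_{\pi(n)}(\ell)\pm\eta\sum_iJ_{\pi(n)\pi(i)}u_{\pi(i)}^Tx_i+O(\eta^2)\Big].
$$

The terms containing $F(\ell)$ cancel between the two signs. Put $\bar x=\frac1N\sum_nx_n$. Summing over permutations, the block contributes to $\eta^{-2}\nabla_{x_n}R_n$ the vector

$$
\kappa\Big[Px_n+\frac{E-P}{N-1}\sum_{i\ne n}x_i+O(\eta)\Big]=\kappa\big[E\bar x+C(x_n-\bar x)+O(\eta)\big].\tag{14}
$$

The error term is supported on the coordinates where $U$ has a nonzero column.

*Proof of Lemma 2.* Let $f_1,\dots,f_k$ be the unit vectors of $\mathbb R^k$. We use three types of block.

1. For $U=vz^T$, the matrix $E$ is a negative multiple of $zz^T$ and $C$ is a positive multiple of $zz^T$.
2. For $U=e_1z^T$, we have $E=C=J_{11}zz^T$.
3. For $U=e_af_i^T+e_bf_j^T$ with $i\ne j$, we have $E_{ij}-E_{ji}=J_{ab}-J_{ba}\ne0$. Exchanging $i$ and $j$ reverses this sign.

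We first choose blocks with $\sum\kappa E(U)=A$, omitting any block whose weight would be zero. Consider a pair $i\ne j$ for which $A_{ij}$ or $A_{ji}$ is nonzero. One block of type 3 matches $A_{ij}-A_{ji}$. One block of type 1 or 2, with $z=f_i+f_j$, then matches $A_{ij}+A_{ji}$. After all pairs are treated, one block with $z=f_i$ matches each diagonal entry. Every coordinate meets blocks of total weight $O(D)$, so $\|\sum\kappa C(U)\|=O(D)$.

Next, let $\omega\ge D$. For each $i$, add one block of type 1 and one of type 2, both with $z=f_i$. Give them weights of order $\omega$, in the ratio that makes their matrices $E$ cancel. Their matrices $C$ add up to a positive multiple of $f_if_i^T$. With suitable constants, the total $C_*=\sum\kappa C(U)$ satisfies

$$
z^TC_*z\ge\omega\|z\|^2\quad\text{for all }z,\qquad\|C_*\|=O(\omega).
$$

There are between $k$ and $O(Dk)$ slots, and $\sum_hK_h=O(\omega k)$. By (14), each coordinate of $\eta^{-2}\nabla_{x_n}R_n$ is within $O(\eta\omega)$ of the same coordinate of

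$$
\Phi_n(x)=A\bar x+C_*(x_n-\bar x).
$$

Let $X_1$ be the product of $X'$ with a unit cube, let $X_2$ be the product of a unit cube with $X''$, and let $X_n=[0,1]^k$ for $n\ge3$. All these sets contain $X$. Let $\Omega_n$ be the image of $X_n$ under (13). The added blocks of type 2 make this affine map injective, so user $n$ can read $x_n$ from its loads.

Suppose that $x$ is an $\eta^4k$-NE, and let $y\in X$. The deviation from $x_n$ to $x_n+\eta(y-x_n)$ is feasible. Integrating the gradient along it gives

$$
-\eta^2k\le\eta\,\Phi_n(x)^T(y-x_n)+O(\eta^2\omega k).
$$

Put $z_n=x_n-\bar x$, divide by $\eta$ and average over $n$. Since $\sum_nz_n=0$, we obtain

$$
(A\bar x)^T(y-\bar x)\ge\frac\omega N\sum_n\|z_n\|^2-O(\eta\omega k).\tag{15}
$$

The left side is at most $Dk$. If $\eta\omega\le1$, it follows that $\sum_n\|z_n\|^2=O(Dk/\omega)$.

Let $x'$ be the first component of $x_1$ and $x''$ the second component of $x_2$. Then $\hat x\in X$ and $\|\hat x-\bar x\|=O(\sqrt{Dk/\omega})$. The function $x\mapsto(Ax)^T(y-x)$ is $O(D\sqrt k)$-Lipschitz on the cube, so (15) yields

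$$
(A\hat x)^T(y-\hat x)\ge-k\cdot O\big(\eta\omega+D^{3/2}\omega^{-1/2}\big).
$$

Choosing $\omega=\Theta(D^3/\zeta^2)$ and a rational $\eta=\Theta(\zeta/\omega)$ gives (6).

Finally, divide all coefficients by $2\sum_hK_h$. The game becomes normalized, and the required accuracy becomes $\varepsilon=\Theta(\eta^4/\omega)=\Theta(\zeta^{14}D^{-15})$.

The entries of $J$ are fixed algebraic numbers. For rational input we can therefore round each $K_h$ upward to a rational, within a small multiple of $\varepsilon/|H|$, in polynomial time. This changes every bill by at most $\varepsilon$, which affects only the constant in $\varepsilon$. The maps (13) are rational and explicitly invertible on their images. This proves c). ∎

*Proof of Theorem 3.*

a) Use the single block $(v,1)$ with $k=1$, and let every $x_n$ range over $[-1,1]$. When all $x_n$ equal $t$, equation (14) gives

$$
\partial R_n/\partial x_n=\eta^2\big(Q(v)\,t+O(\eta)\big).
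$$

For small $\eta$ this is negative at $t=1$ and positive at $t=-1$. By convexity of the bills, both profiles are equilibria. At $t=1/2$ the derivative is nonzero, so that profile is not an equilibrium, although it lies between the other two.

b) It is PPAD-hard to find a $1/j$-approximate Nash equilibrium of a $j\times j$ bimatrix game $(B_1,B_2)$ with payoffs in $[0,1]$ [13]. Apply Lemma 2 with $X'$ and $X''$ the probability simplices, $k=2j$, $D=j$, $\zeta=1/(2j^2)$ and

$$
A=-\begin{pmatrix}0&B_1\\B_2^T&0\end{pmatrix}.
$$

By (6), neither player of the bimatrix game can gain more than $1/j$. The accuracy $\varepsilon$ is inverse-polynomial in $j$, and hence in $|H|$.

c) We use Corollary 1.3 of [14], for the Euclidean norm. It gives constants $\lambda,\tau>0$ with the following property. Alice and Bob hold $\lambda$-Lipschitz maps $g',g'':[0,1]^j\to[0,1]^j$, respectively. Finding a point $z$ with

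$$
\big\|\tfrac12\big(g'(z)+g''(z)\big)-z\big\|\le\tau\sqrt j\tag{16}
$$

requires $2^{\Omega(j)}$ bits of randomized communication.

We encode an imitation game, as in [15], through its moments. Put

$$
X'=\operatorname{conv}\{(\mathbf 1,\ t\circ t,\ t,\ g'(t)):\ t\in[0,1]^j\}\subseteq[0,1]^{4j},
$$

where $\circ$ is the entrywise product. Define $X''$ from $g''$ in the same way. Let $o',y'$ denote the first and last $j$ coordinates of $x'$, and let $o'',y''$ denote those of $x''$. Define the public matrix $A$ by

$$
A(x',x'')=\big(0,\ o',\ -y'-y'',\ 0;\ \ 0,\ o'',\ -y'-y'',\ 0\big).
$$

Here $k=8j$ and $D=2$.

Suppose that $\hat x$ satisfies (6), and put $z=(y'+y'')/2$. The point $x'$ is the expectation of $(\mathbf 1,t\circ t,t,g'(t))$ for some random vector $t$. Test (6) with $x'$ replaced by $(\mathbf 1,z\circ z,z,g'(z))$ and $x''$ unchanged. This gives $\mathbb E\|t-z\|^2\le8j\zeta$, so

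$$
\|y'-g'(z)\|\le\lambda\sqrt{8j\zeta}.
$$

The same bound holds for $\|y''-g''(z)\|$. For a small enough constant $\zeta$, the point $z$ therefore satisfies (16) with $\tau/2$ in place of $\tau$.

Since $\zeta$ and $D$ are constants, Lemma 2 gives a constant accuracy $\varepsilon_0$ and $|H|=\Theta(j)$. Given a protocol for the game, Alice simulates user 1, and Bob simulates all other users and the central unit. They then exchange $y'$ and $y''$ with a constant number of bits per coordinate, which yields a solution of (16). The protocol must therefore use $2^{\Omega(j)}-O(j)=2^{\Omega(|H|)}$ bits. ∎

## References

[1] J. Zazo, S. Zazo and S. Valcarcel Macua, "Robust worst-case analysis of demand-side management in smart grids," *IEEE Trans. Smart Grid*, doi:10.1109/TSG.2016.2559583; arXiv:1604.07576.

[2] I. Atzeni, L. G. Ordóñez, G. Scutari, D. P. Palomar and J. R. Fonollosa, "Demand-side management via distributed energy generation and storage optimization," *IEEE Trans. Smart Grid*, vol. 4, 2013.

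[3] A.-H. Mohsenian-Rad, V. W. S. Wong, J. Jatskevich, R. Schober and A. Leon-Garcia, "Autonomous demand-side management based on game-theoretic energy consumption scheduling for the future smart grid," *IEEE Trans. Smart Grid*, vol. 1, 2010.

[4] M. Aghassi and D. Bertsimas, "Robust game theory," *Math. Program.*, vol. 107, 2006.

[5] S. Hayashi, N. Yamashita and M. Fukushima, "Robust Nash equilibria and second-order cone complementarity problems," *J. Nonlinear Convex Anal.*, vol. 6, 2005.

[6] R. Nishimura, S. Hayashi and M. Fukushima, "Robust Nash equilibria in N-person non-cooperative games: uniqueness and reformulation," *Pac. J. Optim.*, vol. 5, 2009.

[7] S. Parsaeefard, A. R. Sharafat and M. van der Schaar, "Robust additively coupled games," arXiv:1103.4868.

[8] G. Pantazis, B. Franci and S. Grammatico, "Data-driven Wasserstein distributionally robust generalized Nash equilibrium problems with heterogeneous uncertainty," arXiv:2312.03573.

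[9] A. Feik, N. Lanzetti, S. Bolognani, F. Dörfler and D. Paccagnan, "Strategically robust aggregative games," arXiv:2604.23669.

[10] T. Harks, "Monotonicity, uniqueness and Frank–Wolfe dynamics in atomic splittable congestion games," arXiv:2607.17684.

[11] M. Hajiaghayi and M. Mahdavi, "Sharp complexity thresholds for network Cournot competition," arXiv:2611.24931.

[12] C. Papadimitriou, E.-V. Vlatakis-Gkaragkounis and M. Zampetakis, "The computational complexity of multi-player concave games and Kakutani fixed points," in *Proc. ACM EC*, 2023.

[13] X. Chen, X. Deng and S.-H. Teng, "Settling the complexity of computing two-player Nash equilibria," *J. ACM*, vol. 56, 2009.

[14] A. Ganor, Karthik C. S. and D. Pálvölgyi, "On communication complexity of fixed point computation," arXiv:1909.10958.

[15] T. Roughgarden and O. Weinstein, "On the communication complexity of approximate fixed points," in *Proc. IEEE FOCS*, 2016.

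[16] J.-B. Hiriart-Urruty, "Global optimality conditions in maximizing a convex quadratic function under convex quadratic constraints," *J. Global Optim.*, vol. 21, 2001.

[17] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekonomika i Mat. Metody*, vol. 12, 1976.

[18] Y. Cai, A. Oikonomou and W. Zheng, "Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities," arXiv:2204.09228.

[19] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.
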